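# Exact Dual Decomposition Requires Subproblems of Linear Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small the subproblems of a decomposition method can be in two-stage stochastic mixed-integer optimization. Nonlinear regularizers restore strong duality in dual decomposition, but the known exact ones may have exponentially many terms or copy the entire model into a subproblem. We prove that no choice or encoding of the regularizers always keeps the subproblems small. We give a model with $2^n$ first-stage solutions and $N$ random scenarios of $s$ bits each. Unless some subproblem takes $\Omega(Ns)$ bits to describe, a decomposition into at most $2^{0.99n}$ subproblems cannot certify even 1% of its optimal value. For recourse costs in $[0,1]$, we show that the worst-case subproblem size needed for duality gap $\epsilon$ is $\Theta(s\min\{N,n/\epsilon^2\})$. Hence scenario grouping is optimal up to a constant factor. These results hold when $N$, respectively the minimum, lies between a multiple of $n$ and a small power of $2^n$. They use no complexity assumption, and they extend to branch-and-bound and to Benders-type methods with arbitrary nonlinear cuts.

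## 1. Introduction

Our subject is the two-stage stochastic program
$$
v^*:=\min_{x\in X}F(x),\qquad F(x):=\sum_{i=1}^N f_i(x),\qquad f_i(x):=\frac1N\,Q(x,\xi^i). \tag{SP}
$$
Here $X$ is a mixed-integer set of first-stage decisions, $\xi^i$ is the data of scenario $i$, and $Q$ is the optimal value of a second-stage mixed-integer program. If one scenario takes $s$ bits, then the deterministic equivalent formulation (DEF) holds $Ns$ bits of scenario data. Decomposition methods aim to certify a lower bound on $v^*$ through much smaller subproblems.

Primal methods collect cuts for $F$ in a master problem. Convergent families include integer optimality cuts (Laporte and Louveaux 1993), Lagrangian cuts for binary decisions (Zou et al. 2019), reverse norm cuts (Ahmed et al. 2022), scaled cuts (van der Laan and Romeijnders 2024), and ReLU cuts (Deng and Xie 2024).

Dual methods give each scenario its own copy of $x$ and price the disagreement among the copies. Linear prices leave a gap. It can be reduced by grouping scenarios (Birge 1982, Sandıkçı et al. 2013; see the survey of Maggioni and Spinelli 2026), or closed by branching (Carøe and Schultz 1999) or no-good cuts (Ahmed 2013). Dey et al. (2026) showed that quasi-polynomially many branch-and-bound nodes suffice on a class of random packing instances.

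Cifuentes et al. (2024) asked whether a Lagrangian relaxation can be both exact and decomposable. For binary $x$ they constructed one with exponentially many multipliers. Zhang and Jiang (2026) treated mixed-integer $x$ through generalized dual decomposition,
$$
\max_{g_1,\dots,g_N}\Big\{\sum_{i=1}^N\min_{x\in X}\big(f_i(x)+g_i(x)\big)\ :\ \sum_{i=1}^N g_i=0\text{ on }X\Big\}, \tag{GDD}
$$
and proved that its value is $v^*$. As they point out, their optimal regularizers $g_i^*=F/N-f_i$ turn every subproblem back into (SP), so their algorithm approximates these functions by progressively more detailed ones.

These results leave open whether strong duality is compatible with *small* subproblems. Optimal regularizers are far from unique, and a succinct choice might exist among polynomials, neural networks, or mixed-integer value functions tailored to the instance. Simple counting does not exclude this, because $N$ small subproblems together have room for the whole instance. This paper answers the question for all representations at once. We contribute the following.

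1. We prove that certifying any fixed fraction of $v^*$ can require either a subproblem of size $\Omega(Ns)$ or a number of subproblems whose exponent is nearly that of complete enumeration (Theorem 1).
2. We determine the worst-case trade-off between subproblem size and duality gap for bounded recourse, up to a constant factor (Theorem 2).
3. We derive both lower bounds from a sufficient condition on a general scenario distribution. In its basic form it involves only the covariance of the recourse function (Theorem 3).
4. We extend the bounds to branch-and-bound, Benders-type methods, and real-parameter families. We also show that exactness needs linear size with a single continuous first-stage variable.

The closest lower bound that we know comes from proof complexity. De Rezende et al. (2026) restrict a proof system only through the number $\exp(S)$ of its possible lines. They prove superpolynomial bounds on tree-like refutations of formulas of size $S^{1+\epsilon}$, using a signed measure and a union bound over lines. We adopt this notion of size and this general plan. Our signed measure must, however, be nearly nonnegative on arbitrary succinct nonnegative functions, and our size threshold is linear in the input.

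Reducing nonnegative functions to functions of few coordinates is also the basis of lower bounds for extended formulations (Chan et al. 2016, Kothari et al. 2017). Those results bound the number of generators of a cone, and $2^n$ generators always suffice. We allow $2^S\gg2^n$ generators and bound how many must be used on one instance. Finally, Nisan and Segal (2006) proved that supporting prices can need exponential communication, using valuations whose descriptions are themselves exponentially long. Our scenarios are small integer programs.

Section 2 defines subproblem size and states the main theorems. Section 3 gives the sufficient condition behind them, Section 4 presents extensions, and Section 5 concludes. The proofs are collected in the Appendix.

**Notation.** We write $[N]:=\{1,\dots,N\}$, $a_+:=\max\{a,0\}$, and $\mathbb 1_A$ for the indicator of $A$. The symbol $\log$ has base 2. A polynomial is multilinear if it is affine in each variable, and $\partial_i$ denotes the $i$th partial derivative. All functions are assumed measurable.

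## 2. A Formulation of Subproblem Size

We keep only the feature of (GDD) that makes it a relaxation: the subproblem objectives add up to $F$.

**Definition 1 (Decomposition).** A *decomposition* of (SP) into $M$ subproblems is a list of functions $h_1,\dots,h_M:X\to\mathbb R$, each bounded below, with $\sum_jh_j=F$ on $X$. Its *bound* is $v:=\sum_j\inf_Xh_j\le v^*$.

**Definition 2 (Dictionary).** A *dictionary of size $S$* is a set $\mathcal U$ of at most $2^S$ functions on $X$, fixed before the scenarios are given. A function is *drawn from* $\mathcal U$ if it equals $ah+b$ for some $h\in\mathcal U$, $a\ge0$ and $b\in\mathbb R$. A decomposition is *over* $\mathcal U$ if all of its functions are drawn from $\mathcal U$.

In any description language, the functions that can be written with fewer than $S$ bits form a dictionary of size $S$. The language may depend on $X$, $Q$ and $N$, so data shared by all scenarios cost nothing. The choice of functions from the dictionary may depend on the instance in any way, and no limit is placed on the time spent choosing or minimizing them.

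**Example 1 (GDD).** Every feasible solution of (GDD) gives a decomposition $h_i=f_i+g_i$ with $M=N$. If each regularizer is encoded in $S$ bits, then this decomposition is over a dictionary of size $S+s$. □

**Example 2 (Two exact extremes).** The DEF is an exact decomposition with $M=1$ and $S=Ns$. When $|X|=2^n$, enumeration is an exact decomposition with $M=2^n$ and $S=n$. It uses the functions $(F(x)-v^*)\mathbb 1_{\{x\}}+2^{-n}v^*$ for $x\in X$. □

We show that there is little room between these extremes in the following model.

**Example 3 (A modular recourse model).** Fix integers $n,r\ge1$, a prime $P$ with $2^n<P<2^{n+1}$, and $L\in[P-1]$. Let $X=\{0,\dots,2^n-1\}$. A scenario is a vector $\xi\in\{0,\dots,P-1\}^{2r}$, which takes $s:=2r(n+1)$ bits, and
$$
Q(x,\xi):=\begin{cases}1&\text{if }(\xi_0+\xi_1x+\dots+\xi_{2r-1}x^{2r-1})\bmod P<L,\\0&\text{otherwise.}\end{cases} \tag{MR}
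$$
The parameter $r$ serves to vary the scenario size. For $r=1$ the second stage has three variables:
$$
Q(x,\xi)=\min\big\{y_1:\ Py_2+y_3=\xi_0+\xi_1x,\ \ L(1-y_1)\le y_3\le P-1,\ \ y\in\{0,1\}\times\mathbb Z^2\big\}.
$$
In this case the whole DEF has encoding length $O(Ns)$. For every $r$, the function $Q$ has a Boolean circuit of size polynomial in $s$. Thus (MR) can also be written with $n$ binary first-stage variables, binary recourse, and uncertainty only in the right-hand side. □

**Theorem 1 (Linear Size Is Necessary).** *For all $\gamma,\delta\in(0,1)$ there are $c,C>0$ such that, whenever $Cn\le N\le2^{n/C}/r$, the following holds for some $L$. Fix any dictionary $\mathcal U$ of size at most $cNs$, and draw $N$ scenarios of (MR) independently and uniformly. With probability at least $1-2^{1-\gamma n/8}$, we have $v^*>0$, and every decomposition over $\mathcal U$ into at most $2^{(1-\gamma)n}$ subproblems satisfies*
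$$
v\le\delta\,v^*.
$$

In particular, exact regularizers in (GDD) need $\Omega(Ns)$ bits on almost all of these instances. The regularizers $F/N-f_i$ therefore have the smallest possible size, up to a constant factor. By Example 2, the thresholds on size and on the number of subproblems are tight apart from the constant $c$ and the arbitrarily small $\gamma$.

The next theorem gives the trade-off for an absolute gap $\epsilon\in[0,1]$. Let
$$
N_\epsilon:=\min\{N,\lfloor n/\epsilon^2\rfloor\},\qquad N_0:=N .
$$

**Theorem 2 (Optimality of Scenario Grouping).**

*(a) Suppose that $|X|\le2^n$, $0\le Q\le1$, and a scenario takes $s$ bits. There is a dictionary of size $2sN_\epsilon$ over which every instance has a decomposition into at most $N/N_\epsilon$ subproblems with $v\ge v^*-\epsilon$. Each subproblem is the sum of the $f_i$ over a group of scenarios.*

*(b) For every $\gamma\in(0,1)$ there are $c,C>0$ such that the following holds whenever $Cn\le N_\epsilon\le2^{n/C}/r$. For every dictionary $\mathcal U$ of size at most $csN_\epsilon$, there is an instance of (MR) with $N$ scenarios and $L=(P+1)/2$ on which every decomposition over $\mathcal U$ into at most $2^{(1-\gamma)n}$ subproblems has $v<v^*-\epsilon$.*

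Part (a) is a standard sampling estimate (compare Kleywegt et al. 2002). Its bound is attained in (GDD) by $g_i=|G|^{-1}\sum_{j\in G}f_j-f_i$, where $G$ is the group of $i$. The new statement is part (b): in the worst case, no other regularizers reach the same gap with asymptotically smaller subproblems.

Zhang and Jiang (2026) also use regularizers with $\sum_ig_i\le0$. Our bounds cover these when the slack $-\sum_ig_i$ is a sum of nonnegative functions drawn from $\mathcal U$, each counted as a subproblem. Some requirement of this kind is needed. The choice $g_i=v^*/N-f_i$ makes every subproblem constant, but its feasibility is exactly the claim $F\ge v^*$.

## 3. Sufficient Conditions for a Duality Gap

A decomposition with bound $v$ writes $F-v$ as a sum of nonnegative functions. To rule it out, we construct a signed density $\psi$ on $X$ that gives $F-v$ a negative integral but gives each of these functions an almost nonnegative one. Section 3.1 reduces this task to finding a polynomial, and Section 3.2 supplies two such polynomials.

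### 3.1 A General Lower Bound

Let $0\le Q\le1$, and draw $\xi^1,\dots,\xi^N$ independently from a finitely supported distribution. Fix a probability measure $\mu$ on $X$, with inner product $\langle g,h\rangle:=\int gh\,d\mu$ and norm $\|\cdot\|$. Define
$$
q(x):=\mathbb E\,Q(x,\xi),\qquad z_\xi:=Q(\cdot,\xi)-q,\qquad z_i:=z_{\xi^i},\qquad \bar q:=\langle q,1\rangle,\qquad \hat\sigma^2:=\frac1N\sum_{i=1}^N\|z_i\|^2 .
$$
Let $\mathcal I\subseteq[-1,1]$ be a closed interval of length at least 1 that contains $0$ and all values $z_\xi(x)$.

**Assumption 1 (Diffuse Recourse).** For an integer $r\ge1$ and some $\lambda>0$, we have $\mathbb E\langle z_\xi,g\rangle^{2r}\le(\lambda\|g\|^2)^r$ for all $g\in L^2(\mu)$.

For $r=1$, this says that the covariance operator of the recourse function has norm at most $\lambda$.

**Proposition 1.** *Suppose that $|X|=2^n$, $\mu$ is uniform, and the values $Q(x,\xi)$ at any $2r$ or fewer distinct points are independent. Then Assumption 1 holds with $\lambda=r2^{-n}$. This is the case in (MR).*

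**Definition 3 (Test).** A multilinear polynomial $\Psi$ in $N$ variables is a *$(K,H,\beta)$-test on $\mathcal I$* if

1. $\Psi(0)=1$ and $\partial_i\Psi(0)=-\beta$ for all $i\in[N]$;
2. $\Psi(y)\ge0$ for all $y\in\mathcal I^N$ with at most $K$ nonzero entries;
3. $|\Psi|\le H$ on $\mathcal I^N$.

To a subproblem that sees only $K$ scenarios, a test looks like a probability density under which every scenario is cheaper than average. The next theorem shows that an arbitrary subproblem of size $S$ does no better, for a suitable $K$ proportional to $S$.

**Theorem 3 (Sufficient Conditions for a Gap).** *Suppose that Assumption 1 holds and that a $(K,H,\beta)$-test on $\mathcal I$ exists, where $K\in[N]$. Let $\mathcal U$ be a dictionary of size $S$. Let $M\ge1$, $\alpha\in(0,1/2]$ and $m>0$ satisfy*
$$
\lambda M\le2^{-m},\qquad 16\log(3N)\le\alpha m,\qquad m\le\alpha K,\qquad S\le\frac{\alpha rmK}{32}, \tag{1}
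$$
*and suppose that $H\le2^{m/32}$. Then, with probability at least $1-2^{-m/4}$, every decomposition over $\mathcal U$ into at most $M$ subproblems satisfies*
$$
v\le\big(\bar q-(1-\alpha)\beta\hat\sigma^2\big)_++N^{-2}. \tag{2}
$$
*This remains true if the identity $\sum_jh_j=F$ is relaxed to $|\sum_jh_j-F|\le2^{-m/8}$ on $X$.*

The main obstacle is that a short description can depend on all of the scenarios, for example through a checksum. The proof handles this by scanning the scenarios in order. Whenever one still matters to the subproblem, it is discarded with probability $\alpha$. A discarded scenario plays no role in the rest of the scan, so the small probabilities that the discarded scenarios matter can be multiplied. Tossing a coin only when an element matters is a device from the sampling lemma of Karger et al. (1995).

### 3.2 Two Tests

Both tests reweight a binomial distribution by a square, as in linear programming bounds for codes (McEliece et al. 1977). We use exponential sums in the binomial variable in order to keep $H$ small. The first test is designed for rare costs and yields Theorem 1.

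**Proposition 2 (Rare Costs).** *For each $\alpha\in(0,1/2]$ there is $C_\alpha$ such that the following holds. If $p\le1/2$, $K\in[N]$ and $Kp\ge C_\alpha$, then there is a $(K,H,\beta)$-test on $[-p,1-p]$ with $H=(2N/K)^{C_\alpha Kp}$ and $\beta\ge(1-\alpha)/(1-p)$.*

The second test applies to any bounded recourse function.

**Proposition 3 (Bounded Costs).** *For all integers $1\le\ell\le K\le N$, there is a $(K,H,\beta)$-test on $[-1,1]$ with $H=(10^4N/K)^\ell$ and $\beta\ge\frac16\sqrt{\ell/K}$.*

**Corollary 1.** *For all $\gamma\in(0,1)$ and $B>0$ there are $c,C>0$ such that the following holds. Suppose that Assumption 1 holds with $\lambda=r2^{-n}$, that $Cn\le N\le2^{n/C}/r$, and that $\mathcal U$ has size at most $crnN$. With probability at least $1-2^{-\gamma n/8}$, every decomposition over $\mathcal U$ into at most $2^{(1-\gamma)n}$ subproblems satisfies*
$$
v\le\big(\bar q-B\hat\sigma^2\sqrt{n/N}\big)_++N^{-2}.
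$$

## 4. Extensions

### 4.1 Branch-and-Bound

Branching, no-good cuts, and the pruning of Voronoi cells in Zhang and Jiang (2026) all end with a partition of $X$ and a separate dual bound on each cell.

**Proposition 4.** *For every dictionary $\mathcal U$ of size $S$ there is a dictionary $\mathcal U'$ of size $2S+1$ with the following property. Let $X_1,\dots,X_T$ partition $X$, with each $\mathbb 1_{X_t}\in\mathcal U$. Suppose that $F=\sum_{j=1}^Mh_{tj}$ on $X_t$, where each $h_{tj}$ is drawn from $\mathcal U$ and bounded below on $X_t$. Then some decomposition over $\mathcal U'$ into $T(M+1)$ subproblems has bound at least $\min_t\sum_j\inf_{X_t}h_{tj}$.*

Theorems 1 and 2(b) therefore apply to any branching rule. The subproblems are counted over all leaves, and the description of a leaf counts toward their size.

### 4.2 Benders-Type Methods

Let $f_i\ge0$ and $\varphi_0:=0$. In round $t$, a Benders-type method chooses functions $\pi_{it}$ and scalars $\tau_{it}\ge0$ such that
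$$
u_{it}:=f_i+\tau_{it}\varphi_{t-1}-\pi_{it}\ge0\quad\text{on }X,\qquad i\in[N].
$$
Verifying this inequality is the cut-generating subproblem. With $\pi_t:=\sum_i\pi_{it}$ and $\tau_t:=\sum_i\tau_{it}$, the method stores the cut $(\tau_t,\pi_t)$ and sets $\varphi_t:=\max\{\varphi_{t-1},\pi_t/(1+\tau_t)\}$. Taking $\tau_{it}=0$ gives aggregated cuts of any shape, and positive $\tau_{it}$ gives scaled cuts.

**Proposition 5.** *Fix a dictionary $\mathcal U$ of size $S$ and a collection of at most $2^S$ lists, each of at most $T$ cuts. There is a dictionary $\mathcal U'$ of size $2S+\log(T+2)$ with the following property. Suppose that a run produces one of these lists and that all $f_i$ and $u_{it}$ belong to $\mathcal U$. Then some decomposition over $\mathcal U'$ into at most $N(T+1)+1$ subproblems has bound at least that of the final master problem.*

On the instances of Theorem 1, such a method with, say, at most $2^{n/2}$ cuts cannot exceed $\delta v^*$ until its master problem or a cut-generating subproblem takes $\Omega(Ns)$ bits. A multi-cut method with $\varphi^i\le f_i$ is covered directly by the decomposition $F=(\sum_i\varphi^i)+\sum_i(f_i-\varphi^i)$.

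### 4.3 Real Parameters

Unlimited numerical precision does not remove the obstruction. The *pseudo-dimension* of a class $\mathcal H$ is the VC dimension of the sets $\{(x,t):h(x)\ge t\}$ with $h\in\mathcal H$. For a linear space of functions it equals the dimension.

**Proposition 6.** *Let $\mathcal H$ be a fixed class of pseudo-dimension $d$ that is closed under $h\mapsto ah+b$ for $a\ge0$ and $b\in\mathbb R$. Theorems 1 and 2(b) hold for decompositions with all $h_j\in\mathcal H$, with $4nd$ in place of the dictionary size.*

### 4.4 Binary Data and Continuous Tender

The need for linear size does not come from large coefficients or from an integer first stage. For $\xi=(a,b)$ with $b\in\{0,1\}$, let
$$
Q(x,\xi):=\min\{y_2+y_3:\ 2y_1+y_2-y_3=a^\top x+b,\ \ y\in\mathbb Z\times\mathbb R_+^2\}=\operatorname{dist}(a^\top x+b,2\mathbb Z).
$$
We consider two cases, each with $s=n+1$:

- (i) $X=\{0,1\}^n$ and $a\in\{0,1\}^n$;
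- (ii) $X=[0,2]$ and $a\in[2^n]$.

Both satisfy the compactness and complete continuous recourse assumptions of Zhang and Jiang (2026). In case (i), $Q=2\lceil(a^\top x+b)/2\rceil-(a^\top x+b)$, which is simple integer recourse plus an affine cost.

**Theorem 4.** *For every $\gamma\in(0,1)$ there are $c,C>0$ such that the following holds in both cases. Let $Cn\le N\le2^{n/C}$, fix a dictionary $\mathcal U$ of size at most $cNs$, and draw $N$ independent uniform scenarios. With probability at least $1-2^{1-\gamma n/8}$, every decomposition over $\mathcal U$ into at most $2^{(1-\gamma)n}$ subproblems has $v\le v^*-\sqrt{n/N}$.*

## 5. Conclusion

Strong duality in scenario decomposition can require a subproblem as large as the DEF, up to a constant factor, however the regularizers are represented. When a gap is tolerated, grouping scenarios already achieves the best worst-case trade-off. Guarantees that improve on grouping must therefore use structure in the model, such as correlation among the recourse values at different first-stage decisions.

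Our results concern the description size of subproblems and not their solution time. The constants are far from optimized. We have also assumed that the subproblems share only the variable $x$ and range over a common feasible set. It remains open whether similar bounds hold for the constrained form of GDD, which Zhang and Jiang (2026) apply to robust, chance-constrained and bilevel models.

## Appendix A. Proofs

Sections A.1 and A.2 use the results of Section 3. Their proofs, in Sections A.3–A.7, do not use Theorems 1 or 2. We rely on four standard facts.

- If $Y$ is binomial, then $\mathbb P\{Y\le(1-t)\mathbb EY\}\le e^{-t^2\mathbb EY/2}$ for $t\in[0,1]$ (Chernoff).
- An average of $N$ independent variables in $[0,1]$ falls $t$ or more below its mean with probability at most $e^{-2Nt^2}$ (Hoeffding).
- For independent fair signs $e_j$, we have $\mathbb E(\sum_ja_je_j)^{2k}\le(2k-1)!!\,(\sum_ja_j^2)^k\le(k\sum_ja_j^2)^k$ (Khintchine).
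- The value of a multilinear polynomial at a point of a box is its expectation at a random vertex with independent coordinates and that point as mean.

### A.1 Proof of Theorem 1

We first record a choice of parameters that is also used in Section A.7.

**Lemma 1.** *Fix $\gamma\in(0,1)$, $\alpha\in(0,1/2]$ and $A\ge1$, and let $C$ be sufficiently large. Suppose that $Cn\le N\le2^{n/C}/r$, and set*
$$
\lambda=r2^{-n},\qquad M=2^{(1-\gamma)n},\qquad m=\gamma n/2,\qquad K=\lceil N/A\rceil .
$$
*Then $n\ge C$ and $K\le\min\{N,2N/A\}$. Moreover, (1) holds whenever $S\le\alpha\gamma rnN/(64A)$.*

*Proof.* The inequality $C\le2^{n/C}$ gives $n\ge C\log C\ge C$. The bound on $K$ holds once $N\ge A$. For $C\ge2/\gamma$ we have $\lambda M\le2^{n/C-\gamma n}\le2^{-m}$. For large $C$ we have $16\log(3N)\le32+16n/C\le48n/C\le\alpha m$ and $\alpha K\ge\alpha Cn/A\ge m$. Finally, $\alpha rmK/32\ge\alpha\gamma rnN/(64A)$. □

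Now let $\alpha:=\delta/8$, $L:=\lceil3nP/(\alpha^2N)\rceil$ and $p:=L/P$. Since $N\le P$,
$$
3n/\alpha^2\le Np\le4n/\alpha^2 ,
$$
and so $p\le1/2$ for large $C$. Take $\mu$ uniform. Then $q\equiv p$, we may take $\mathcal I=[-p,1-p]$, and Proposition 1 applies.

For each $x$, the variable $NF(x)$ is binomial with mean $Np$. By the Chernoff bound and a union bound,
$$
v^*\ge(1-\alpha)p \tag{3}
$$
except with probability $2^ne^{-3n/2}\le2^{-n}$. Because $Q$ takes values in $\{0,1\}$, inequality (3) implies
$$
\hat\sigma^2=(1-2p)\langle F,1\rangle+p^2\ge(1-\alpha)p(1-p). \tag{4}
$$

Choose $A\ge1$ so large that $8C_\alpha\log(2A)/(\alpha^2A)\le\gamma/64$, and use the parameters of Lemma 1. Then $3n/(\alpha^2A)\le Kp\le8n/(\alpha^2A)$, so $Kp\ge C_\alpha$ for large $C$. Proposition 2 gives a test with $\beta\ge(1-\alpha)/(1-p)$ and
$$
\log H\le C_\alpha Kp\log(2A)\le\gamma n/64=m/32 .
$$
Since $s\le4rn$, the size condition of Lemma 1 holds with $c:=\alpha\gamma/(256A)$. Thus (2) holds except with probability $2^{-\gamma n/8}$. When both (2) and (3) hold, (4) gives
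$$
v\le\big(1-(1-\alpha)^3\big)p+N^{-2}\le3\alpha p+N^{-2}\le4\alpha p\le\delta(1-\alpha)p\le\delta v^* .
$$
The total failure probability is at most $2^{-n}+2^{-\gamma n/8}\le2^{1-\gamma n/8}$. □

### A.2 Proof of Theorem 2

Write $k:=N_\epsilon$.

(a) Let the dictionary consist of all sums $\sum_{i=1}^jQ(\cdot,\xi^i)$ with $k\le j<2k$ and arbitrary scenarios. There are at most $\sum_{j<2k}2^{js}\le2^{2ks}$ of them. If $k=N$, one group gives $v=v^*$.

Otherwise $k\ge n/(2\epsilon^2)$. Partition $[N]$ uniformly at random into $\lfloor N/k\rfloor$ groups of fixed sizes in $[k,2k)$. For a group $G$, let $F_G:=|G|^{-1}\sum_{i\in G}Q(\cdot,\xi^i)$. The bound of Hoeffding (1963) for sampling without replacement gives $\mathbb E\,e^{t(F(x)-F_G(x))}\le e^{t^2/(8k)}$. Hence
$$
\mathbb E\max_{x\in X}\big(F(x)-F_G(x)\big)\le\min_{t>0}\Big(\frac{n\ln2}{t}+\frac t{8k}\Big)=\sqrt{\frac{n\ln2}{2k}}\le\epsilon .
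$$
The bound $v=\sum_G(|G|/N)\min_XF_G$ therefore has expectation at least $v^*-\epsilon$, and some partition achieves at least this value.

(b) First draw $k$ independent uniform scenarios, and take $\mu$ uniform and $C\ge64$. Here $q\equiv p:=L/P\in[1/2,2/3]$, so $|z_i|\ge1/3$ and $\hat\sigma^2\ge1/9$. By Hoeffding's inequality, $v^*>p-\sqrt{n/k}$ except with probability $2^ne^{-2n}$.

Apply Proposition 1 and Corollary 1 with $B=36$ and $k$ scenarios, dividing the constant $c$ by 4 because $s\le4rn$. Except with probability $2^{-\gamma n/8}$, every decomposition in question has
$$
v\le p-4\sqrt{n/k}+k^{-2}\le p-3\sqrt{n/k}.
$$
For large $C$, some instance with $k$ scenarios thus has $v^*-v>2\sqrt{n/k}\ge2\epsilon$ for all of these decompositions.

Repeat each of its scenarios $\lfloor N/k\rfloor$ times. Fill the remaining places with $\xi=(P-1,0,\dots,0)$, for which $Q\equiv0$. This multiplies $F$ by $k\lfloor N/k\rfloor/N\ge1/2$. Positive scaling preserves decompositions over $\mathcal U$, so every gap on the new instance exceeds $\epsilon$. □

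### A.3 Proof of Theorem 3

Let $\Psi$ be the test, and put
$$
\eta:=2^{-m/32},\qquad \psi(x):=\Psi\big((1-\alpha)z_1(x),\dots,(1-\alpha)z_N(x)\big).
$$
The hypotheses give $3N\le1/\eta$, $H\le1/\eta$ and $\lambda M\le\eta^{32}$. In particular, $\eta\le1/3$ and $m\ge32$. We have $|\psi|\le H$. Since $\mathcal I$ has length at least 1, we also have $|\partial_i\Psi|\le2H$ on $\mathcal I^N$.

**Step 1: one fixed density.** Fix $u\ge0$ with $\langle u,1\rangle=1$ and $\|u\|^2\le2M\eta^{-8}$. We claim that
$$
\mathbb P\{\langle u,\psi\rangle<-\eta^2\}\le2^{-\alpha rmK/16}. \tag{5}
$$

For $i\in[N+1]$ and $J\subseteq[i-1]$, define $y^{i,J}(x)\in\mathcal I^N$ by
$$
y^{i,J}_j(x):=\begin{cases}z_j(x)&\text{if }j\in J,\\0&\text{if }j\in[i-1]\setminus J,\\(1-\alpha)z_j(x)&\text{if }j\ge i,\end{cases}
$$
and let $G(i,J):=\langle u,\Psi(y^{i,J})\rangle$. Then $G(1,\varnothing)=\langle u,\psi\rangle$ and $|G|\le H$. Moreover, $G(N+1,J)\ge0$ whenever $|J|\le K$. For $i\le N$, set
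$$
\Delta(i,J):=G(i+1,J\cup\{i\})-G(i+1,J)=\big\langle z_i,\ u\,\partial_i\Psi(y^{i+1,J})\big\rangle .
$$
Multilinearity gives
$$
G(i,J)=G(i+1,J)+(1-\alpha)\Delta(i,J)=\alpha\,G(i+1,J)+(1-\alpha)\,G(i+1,J\cup\{i\}). \tag{6}
$$

Call $(i,J)$ *critical* if $|\Delta(i,J)|>H\eta^4$. The function $u\,\partial_i\Psi(y^{i+1,J})$ depends only on the scenarios $\xi^j$ with $j\in J$ or $j>i$, and its squared norm is at most $8H^2M\eta^{-8}$. Condition on these scenarios. By Assumption 1 and Markov's inequality, the probability over $\xi^i$ that $(i,J)$ is critical is at most
$$
(8\lambda M\eta^{-16})^r\le(8\eta^{16})^r\le\eta^{8r}. \tag{7}
$$

Let $\mathcal E$ be the event that there are disjoint sets $J,D\subseteq[N]$ with $|J|+|D|\le K$ and $|D|\ge\alpha K/2$ such that $(i,J\cap[i-1])$ is critical for every $i\in D$.

To bound $\mathbb P(\mathcal E)$, fix $J$ and $D$. Condition on the scenarios outside $D$, and reveal those in $D$ in *decreasing* order of index. The quantity $\Delta(i,J\cap[i-1])$ involves no scenario $\xi^j$ with $j\in D$ and $j<i$. It is therefore determined as soon as $\xi^i$ is revealed, and (7) applies at every step. The pair $(J,D)$ thus has probability at most $\eta^{8r|D|}\le2^{-\alpha rmK/8}$. There are at most $(2N+1)^K\le2^{\alpha mK/16}$ pairs, so $\mathbb P(\mathcal E)\le2^{-\alpha rmK/16}$.

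Now fix scenarios outside $\mathcal E$, and run the following random walk from $(1,\varnothing)$.

- From a noncritical state $(i,J)$, move to $(i+1,J)$.
- From a critical state, toss a coin. With probability $\alpha$, *discard* $i$ and move to $(i+1,J)$. Otherwise *keep* $i$ and move to $(i+1,J\cup\{i\})$.
- Stop on reaching $i=N+1$ or after the $K$th toss, whichever comes first.

By (6), a critical step preserves the expectation of $G$, and a noncritical step changes $G$ by at most $H\eta^4$.

The kept and discarded indices of any run form disjoint sets $J,D$ with $|J|+|D|\le K$, and $(i,J\cap[i-1])$ is critical for each $i\in D$. Since $\mathcal E$ fails, every run has fewer than $\alpha K/2$ discards. Draw the $K$ coins in advance. The walk can use all of them only if fewer than $\alpha K/2$ say "discard". By the Chernoff bound, this has probability at most $e^{-\alpha K/8}\le\eta^4$. In every other run, the walk ends at some $(N+1,J)$ with $|J|\le K$, where $G\ge0$. Therefore
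$$
\langle u,\psi\rangle\ge-H\eta^4-NH\eta^4\ge-\eta^3-\eta^2/3\ge-\eta^2 ,
$$
which proves (5).

**Step 2: all densities from the dictionary.** Each $h\in\mathcal U$ yields at most one density $u$ that is a positive multiple of $h-\inf_Xh$. Retain those with $\|u\|^2\le2M\eta^{-8}$. This family does not depend on the scenarios. By (5) and (1), all of its members satisfy $\langle u,\psi\rangle\ge-\eta^2$, except with probability
$$
2^{S-\alpha rmK/16}\le2^{-\alpha rmK/32}\le2^{-m^2/32}\le\eta^{32}.
$$

**Step 3: the integral of $F$.** Assumption 1 implies $\mathbb E|\langle z_\xi,g\rangle|\le\sqrt\lambda\,\|g\|$. Write $\bar z:=(1-\alpha)(z_1,\dots,z_N)$. If $\Phi$ is multilinear with $|\Phi|\le H'$ on $\mathcal I^N$, then
$$
\Phi(\bar z)-\Phi(0)=\sum_{j=1}^N\bar z_j\,\partial_j\Phi(\bar z_1,\dots,\bar z_{j-1},0,\dots,0).
$$
The second factor of term $j$ is independent of $\xi^j$ and bounded by $2H'$. Hence, for any fixed function $w$ with $|w|\le1$,
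$$
\mathbb E\,\big|\langle w,\Phi(\bar z)-\Phi(0)\rangle\big|\le2NH'\sqrt\lambda . \tag{8}
$$
Taking $\Phi=\Psi$ shows that $\mathbb E|\langle1,\psi\rangle-1|$ and $\mathbb E|\langle q,\psi\rangle-\bar q|$ are each at most $2NH\sqrt\lambda$.

Next, let $\psi_{-i}$ be $\psi$ with its $i$th argument set to zero. Then
$$
\langle z_i,\psi\rangle=\langle z_i,\psi_{-i}\rangle+(1-\alpha)\langle z_i^2,\partial_i\Psi(\bar z)\rangle .
$$
The first term has expected absolute value at most $H\sqrt\lambda$. For the second, condition on $\xi^i$ and apply (8) with $w=z_i^2$ and $\Phi=\partial_i\Psi$, which does not involve variable $i$. This gives
$$
\mathbb E\,\big|\langle z_i,\psi\rangle+(1-\alpha)\beta\|z_i\|^2\big|\le5NH\sqrt\lambda .
$$
Consequently, the total error
$$
R:=|\langle1,\psi\rangle-1|+|\langle q,\psi\rangle-\bar q|+\Big|\frac1N\sum_i\langle z_i,\psi\rangle+(1-\alpha)\beta\hat\sigma^2\Big|
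$$
satisfies $\mathbb ER\le9NH\sqrt\lambda\le3\eta^{14}$. Thus $R\le\eta^4$ except with probability $3\eta^{10}$.

**Step 4: conclusion.** The conclusions of Steps 2 and 3 both hold except with probability $\eta^{32}+3\eta^{10}\le\eta^8=2^{-m/4}$. Assume that they do. Take at most $M$ functions $h_j$ drawn from $\mathcal U$ and bounded below, with $|\sum_jh_j-F|\le\eta^4$. Let $v=\sum_j\inf_Xh_j$. Inequality (2) is trivial if $v<0$, so assume $v\ge0$.

The functions $u_j:=h_j-\inf_Xh_j$ are nonnegative, and $|\sum_ju_j-(F-v)|\le\eta^4$. It follows that $\sum_ju_j\le2$ and $v\le2$.

The terms with $\langle u_j,1\rangle\le\eta^8/M$ contribute at least $-H\eta^8\ge-\eta^7$ to $\sum_j\langle u_j,\psi\rangle$. For any other term, the density $u_j/\langle u_j,1\rangle$ is bounded by $2M\eta^{-8}$, and so is its squared norm. Step 2 then gives $\langle u_j,\psi\rangle\ge-\eta^2\langle u_j,1\rangle$. Summing, and allowing $H\eta^4\le\eta^3$ for the error in the identity, we obtain
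$$
\langle F-v,\psi\rangle\ge-2\eta^2-\eta^7-\eta^3 .
$$
On the other hand, $F=q+\frac1N\sum_iz_i$, so Step 3 gives
$$
\langle F-v,\psi\rangle\le\bar q-(1-\alpha)\beta\hat\sigma^2-v+2\eta^4 .
$$
Since $2\eta^2+\eta^3+2\eta^4+\eta^7\le3\eta^2\le N^{-2}$, inequality (2) follows. □

### A.4 Proof of Proposition 1

The $2r$th moment of $\sum_xg(x)z_\xi(x)$ is the same as if all the $z_\xi(x)$ were independent. A mean-zero variable in $[-1,1]$ is the conditional mean of a fair sign. By the inequalities of Jensen and Khintchine, the moment is therefore at most $(r\sum_xg(x)^2)^r=(r2^n\|g\|^2)^r$. Dividing by $2^{2rn}$ proves the first claim. For (MR), Lagrange interpolation shows that a uniform polynomial of degree less than $2r$ modulo $P$ takes independent uniform values at any $2r$ or fewer distinct points. □

### A.5 Proof of Proposition 2

Let $Y$ be binomial with parameters $(K,p)$. Put $\kappa:=Kp$, and assume $\kappa\ge\ln(2/\alpha)>1$. Define
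$$
t:=2+\frac6\alpha,\qquad \ell:=\Big\lceil\frac{3(e^t+3)\kappa}{\alpha}\Big\rceil,\qquad b:=\frac{\alpha\ell}3\ge(e^t+3)\kappa,\qquad \omega:=\frac1{Np+b}.
$$
For integers $j\ge0$, let
$$
V(j):=\frac{1-e^{-\omega j}}{\omega}\in[0,j],\qquad W(j):=\Big(1-\frac{V(j)}b\Big)^{2\ell}.
$$

We first show that weighting by $W$ moves the mean of $Y$ down to at most $\alpha\kappa$. We use three estimates.

- We have $W(0)=1$ and $\mathbb P\{Y=0\}\ge e^{-2\kappa}$. In particular, $\mathbb EW(Y)\ge e^{-2\kappa}$.
- If $\alpha\kappa<j\le b$, then $\omega j\le1$, so $j/2\le V(j)\le b$. Hence $W(j)\le e^{-\ell j/b}\le e^{-3\kappa}$.
- If $j>b$, then $W(j)\le(j/b)^{2\ell}\le e^{6j/\alpha}$, so $jW(j)\le e^{tj-b}$. Also, $\mathbb Ee^{tY-b}\le\exp(\kappa e^t-b)\le e^{-3\kappa}$.

Together these give
$$
\mathbb E[W(Y)(Y-\alpha\kappa)]\le-\alpha\kappa e^{-2\kappa}+(\kappa+1)e^{-3\kappa}\le0 . \tag{9}
$$

Expand $W(j)=\sum_{k=0}^{2\ell}a_k(1-\rho_k)^j$, where $\rho_k:=1-e^{-k\omega}\le2\ell\omega$. Since $\omega b\le1$ and $b\ge Kp$, we have $\sum_k|a_k|\le(2/(\omega b))^{2\ell}\le(4N/K)^{2\ell}$. Define the symmetric multilinear polynomial
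$$
\Psi(y):=\frac1{\mathbb EW(Y)}\sum_{k=0}^{2\ell}a_k(1-\rho_kp)^{K-N}\prod_{i=1}^N\big(1-\rho_k(p+y_i)\big).
$$

Let $|J|=K$. Suppose that $y$ vanishes outside $J$ and has entries in $\{-p,1-p\}$ on $J$, with $j$ of them equal to $1-p$. Then $\Psi(y)=W(j)/\mathbb EW(Y)\ge0$. By multilinearity, property 2 of a test follows.

Now let the entries on $J$ be independent with mean zero, so that $j$ is distributed as $Y$. This gives $\Psi(0)=1$. For $i\in J$, it also gives, by (9),
$$
p(1-p)\,\partial_i\Psi(0)=\mathbb E[\Psi(y)y_i]=\frac{\mathbb E[W(Y)Y]}{K\,\mathbb EW(Y)}-p\le-(1-\alpha)p .
$$
Thus $\beta\ge(1-\alpha)/(1-p)$.

Finally, each product lies in $[0,1]$ on $[-p,1-p]^N$, and $(1-\rho_kp)^{-N}\le e^{2\rho_kNp}\le e^{4\ell}$. Therefore $|\Psi|\le e^{2\kappa+4\ell}(4N/K)^{2\ell}$. Because $\ell/\kappa$ is bounded in terms of $\alpha$, this is at most $(2N/K)^{C_\alpha\kappa}$ for a suitable $C_\alpha\ge\ln(2/\alpha)$. □

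### A.6 Proof of Proposition 3

Let $Y$ be a sum of $K$ independent fair signs, and put
$$
\omega:=\frac1{16\sqrt{\ell N}},\qquad V:=\frac{\sin(\omega Y)}{\omega},\qquad a:=\mathbb EV^{2\ell},\qquad b:=a^{1/(2\ell)}.
$$

Counting the terms of $Y^{2\ell}$ in which $\ell$ distinct signs appear twice each gives
$$
\mathbb EY^{2\ell}\ge\binom K\ell\frac{(2\ell)!}{2^\ell}\ge\Big(\frac{2\ell K}{e^2}\Big)^\ell\ge\Big(\frac{\ell K}4\Big)^\ell .
$$
Khintchine's inequality gives
$$
T:=\mathbb E\big[Y^{2\ell}\mathbb 1_{\{|\omega Y|>1\}}\big]\le\omega^{2\ell}\,\mathbb EY^{4\ell}\le\omega^{2\ell}(2\ell K)^{2\ell}\le\Big(\frac{\ell K}{64}\Big)^\ell .
$$
We always have $|V|\le|Y|$. When $|\omega Y|\le1$, the variables $V$ and $Y$ have the same sign and $V^2\ge\frac23Y^2$. It follows that
$$
a\ge\Big(\frac23\Big)^\ell\big(\mathbb EY^{2\ell}-T\big)\ge\Big(\frac{\ell K}9\Big)^\ell,\qquad \mathbb E[V^{2\ell-1}Y]\ge a-2T\ge\frac a2 .
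$$

Let $W(Y):=V^{2\ell-2}(V-b)^2\ge0$. By the symmetry of $Y$ and the inequality $\mathbb EV^{2\ell-2}\le b^{2\ell-2}$,
$$
a\le\mathbb EW(Y)\le2a,\qquad \mathbb E[W(Y)Y]=-2b\,\mathbb E[V^{2\ell-1}Y]\le-ab. \tag{10}
$$

Write $W(Y)=\sum_{|k|\le2\ell}a_ke^{\mathrm ik\omega Y}$, where $a_{-k}=\overline{a_k}$. Since $b\le1/\omega$, we have $\sum_k|a_k|\le4\omega^{-2\ell}$. Let $\Psi$ be the real multilinear polynomial given on $\{-1,1\}^N$ by
$$
\Psi(y):=\frac1{\mathbb EW(Y)}\sum_{|k|\le2\ell}a_k\cos(k\omega)^{K-N}e^{\mathrm ik\omega(y_1+\dots+y_N)} .
$$
Here $|k\omega|\le\frac18\sqrt{\ell/N}$. Since $\cos t\ge e^{-t^2}$ for $|t|\le1$, we have $0<\cos(k\omega)^{K-N}\le e^{\ell/64}$. Hence, on $[-1,1]^N$,
$$
|\Psi|\le\frac{4(256\,\ell N)^\ell e^{\ell/64}}{(\ell K/9)^\ell}\le\Big(\frac{10^4N}K\Big)^\ell .
$$

Let $|J|=K$. Setting the coordinates outside $J$ to zero averages over their signs, which cancels the cosine factors. For signs on $J$, the result is $W(\sum_{i\in J}y_i)/\mathbb EW(Y)\ge0$. This proves property 2 of a test and shows that $\Psi(0)=1$. By symmetry and (10), it also gives
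$$
\beta=-\frac{\mathbb E[W(Y)Y]}{K\,\mathbb EW(Y)}\ge\frac b{2K}\ge\frac16\sqrt{\frac\ell K}. \qquad\square
$$

### A.7 Proof of Corollary 1

Choose $A\ge1$ with $\gamma A\ge256\,(12B)^2\log(10^4A)$. Use Lemma 1 with $\alpha=1/2$, and set
$$
c:=\frac{\gamma}{128A},\qquad \ell:=\Big\lfloor\frac m{32\log(10^4A)}\Big\rfloor .
$$
For large $C$ we have $m/(64\log(10^4A))\le\ell\le K$. Proposition 3 gives a test with $H\le(10^4A)^\ell\le2^{m/32}$ and
$$
\frac\beta2\ge\frac1{12}\sqrt{\frac\ell K}\ge\frac1{12}\sqrt{\frac{\gamma An}{256\,N\log(10^4A)}}\ge B\sqrt{\frac nN}.
$$
The claim follows from Theorem 3 with $\mathcal I=[-1,1]$. □

### A.8 Proof of Proposition 4

Let $\mathcal U'$ consist of the indicators $\mathbb 1_A\in\mathcal U$ and the functions $\mathbb 1_A\cdot(h-\inf_Ah)$, where $\mathbb 1_A,h\in\mathcal U$ and the infimum is finite. It has at most $2^{2S+1}$ members. Put $v_t:=\sum_j\inf_{X_t}h_{tj}$ and $v:=\min_tv_t$. Then
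$$
F-v=\sum_{t=1}^T\Big[(v_t-v)\mathbb 1_{X_t}+\sum_{j=1}^M\mathbb 1_{X_t}\cdot\big(h_{tj}-\inf_{X_t}h_{tj}\big)\Big].
$$
All $T(M+1)$ terms are nonnegative and drawn from $\mathcal U'$. Adding the constant $v$ to one of them gives the required decomposition. □

### A.9 Proof of Proposition 5

At points where $\varphi_t=\varphi_{t-1}$, we have $F-\varphi_t=F-\varphi_{t-1}$. At all other points,
$$
F-\varphi_t=\frac1{1+\tau_t}\Big(\sum_iu_{it}+\tau_t(F-\varphi_{t-1})\Big).
$$
Put $u_{i0}:=f_i$, and suppose that the run has $T'\le T$ rounds. By induction,
$$
F=\varphi_{T'}+\sum_{t=0}^{T'}\sum_{i=1}^Nw_t\,u_{it},
$$
where $\varphi_{T'}$ and the functions $w_t\ge0$ are determined by the list of cuts. Each term $w_tu_{it}$ is nonnegative, so this decomposition has bound at least $\inf_X\varphi_{T'}$. Let $\mathcal U'$ contain the final function of every list and every product $w_th$ with $h\in\mathcal U$. It has at most $2^S+(T+1)2^{2S}\le(T+2)2^{2S}$ members. □

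### A.10 Proof of Proposition 6

Let $\mathcal U$ consist of the functions $u\in\mathcal H$ with $0\le u\le1$, rounded down to multiples of $4^{-n}$. A rounded function is determined by the set $\{(x,k)\in X\times[4^n]:u(x)\ge k4^{-n}\}$. By the Sauer–Shelah lemma, a set system of VC dimension at most $d$ on $8^n$ points has at most $(8^n+1)^d\le2^{4nd}$ members. So $\mathcal U$ has size $4nd$.

Consider a decomposition with all $h_j\in\mathcal H$, at most $2^n$ subproblems, and $v\ge0$. The functions $h_j-\min_Xh_j$ lie in $\mathcal H$ and take values in $[0,1]$. Round them down and add $v$ to the first. The resulting functions are drawn from $\mathcal U$, their minima sum to $v$, and their sum is within $2^{-n}\le2^{-m/8}$ of $F$, where $m=\gamma n/2$.

The last statement of Theorem 3 now yields (2), which is trivial when $v<0$. The proofs of Theorems 1 and 2(b) use the dictionary only through (2) and closure under positive scaling, so they apply unchanged. □

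### A.11 Proof of Theorem 4

Take $\mu$ uniform on $X$. In both cases $q\equiv1/2$, because $\operatorname{dist}(t,2\mathbb Z)+\operatorname{dist}(t+1,2\mathbb Z)=1$.

In case (i), the values of $Q$ at two distinct points are independent fair bits. Proposition 1 gives Assumption 1 with $r=1$ and $\lambda=2^{-n}$, and $\hat\sigma^2=1/4$.

In case (ii), $\hat\sigma^2=1/12$, and the Fourier series of the triangle wave gives
$$
z_\xi(x)=(-1)^{b+1}\sum_{k\text{ odd}}\frac4{\pi^2k^2}\cos(\pi kax).
$$
The coefficients sum to $1/2$. For each $k$, the functions $\sqrt2\cos(\pi kax)$ with $a\in[2^n]$ are orthonormal. The inequalities of Bessel and Minkowski give $\sum_a\langle z_{(a,b)},g\rangle^2\le\|g\|^2$ for each $b$. So Assumption 1 again holds with $r=1$ and $\lambda=2^{-n}$.

In both cases there is a fixed set of at most $4^n$ points on which the minimum of $F$ is within $2^{-n}$ of $v^*$. In case (i), take $X$ itself. In case (ii), $F$ is $2^n$-Lipschitz, so take the midpoints of $4^n$ equal subintervals. By Hoeffding's inequality, except with probability $4^ne^{-8n}\le2^{-n}$,
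$$
v^*\ge\tfrac12-2\sqrt{n/N}-2^{-n}\ge\tfrac12-3\sqrt{n/N}.
$$
Apply Corollary 1 with $B=60$ and $C\ge100$, halving its constant $c$ because $s\le2n$. Except with a further probability $2^{-\gamma n/8}$, every decomposition in question satisfies
$$
v\le\tfrac12-5\sqrt{n/N}+N^{-2}\le v^*-\sqrt{n/N}. \qquad\square
$$
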